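# Private Multiclass Learning with Unbounded Label Sets: A Tight Occam Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private multiclass learning when the label set $\mathcal Y$ is *unbounded*. For a class of DS dimension $d$ on a finite domain $\mathcal X$, the private Occam's razor uses about $d\log(|\mathcal X||\mathcal Y|)$ examples, which is vacuous for infinite $\mathcal Y$. We show that under $(\epsilon,\delta)$-differential privacy the label set can be removed from this bound, while the domain cannot. The worst-case realizable sample complexity at error $\alpha$ is $\tilde\Theta\big(\frac{d\log|\mathcal X|}{\alpha\epsilon}\big)$, where the hidden factors depend on $\mathcal X$ only through $\log\log|\mathcal X|$. The upper bound extends to agnostic learning. The same method shows that every class of Littlestone dimension $d_L$, on any countable domain and label set, can be learned online with private labels and regret $\tilde O(\sqrt{d_LT})$ plus terms of lower order in $T$.

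## 1 Introduction

In private PAC learning (Kasiviswanathan et al., 2011), a learner knows a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and receives i.i.d. labeled examples. It must publish an accurate classifier whose distribution barely depends on any one example. The basic general result is the *private Occam's razor*: $O(\log|\mathcal H|/(\alpha\epsilon))$ examples suffice for error $\alpha$. For binary classes, Sauer's lemma then shows that privacy costs at most a factor of $\log|\mathcal X|$, the number of bits in a feature.

Multiclass learning without privacy is governed by the DS dimension $d$ (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). Its realizable sample complexity is $\Theta(d/\alpha)$ however many labels there are (Pabbaraju, 2026). The private razor, in contrast, gives only $O(d\log(|\mathcal X||\mathcal Y|)/(\alpha\epsilon))$. Under pure privacy some dependence on $\mathcal Y$ is forced, by a packing argument for constant functions. Under approximate privacy, standard tools remove it at a cost polynomial in $|\mathcal X|$, for instance by taking a private vote at every point of the domain.

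We ask whether a factor of $\log|\mathcal X|$ still pays for privacy when the labels are unbounded, and whether that factor is necessary.

### 1.1 Results and Techniques

The answer to both questions is yes. Below, $\tilde O$ hides factors polylogarithmic in $d,\log|\mathcal X|,1/\alpha,1/\beta,1/\epsilon,1/\delta$ and $T$. It never hides a power of $\log|\mathcal X|$ or any dependence on $\mathcal Y$.

**Theorem 1 (Lower Bound).** *There are constants $c,C>0$ such that, for every $d\ge1$ and finite $\mathcal X$ with $|\mathcal X|\ge Cd$, some class of DS dimension at most $d$ has the following property. For $\alpha\le1/4$, $\epsilon\le1$ and $\delta\le c\epsilon/\log|\mathcal X|$, every $(\epsilon,\delta)$-private realizable $(\alpha,1/3)$-learner uses at least $c\,d\log(|\mathcal X|/d)/(\alpha\epsilon)$ examples.*

The usual packing argument needs $\delta$ exponentially small in the number of examples changed. We avoid this by resampling the target from its posterior, one point at a time, so that the $\delta$ terms only add up.

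Our main result matches this bound for every class.

**Theorem 2 (Upper Bound).** *Let $\mathcal X$ be finite, let $\mathcal Y$ be countable, and let $\mathcal H$ have DS dimension $d$. Then $\mathcal H$ has $(\epsilon,\delta)$-private realizable and agnostic $(\alpha,\beta)$-learners with respective sample sizes*
$$\tilde O\Big(\frac{d\log|\mathcal X|}{\alpha\epsilon}\Big)\qquad\text{and}\qquad\tilde O\Big(d\log|\mathcal X|\Big(\frac1{\alpha\epsilon}+\frac1{\alpha^2}\Big)\Big).$$

By sample compression, a good classifier is described by $\tilde O(d)$ labeled points. Their features take $\tilde O(d\log|\mathcal X|)$ bits, but their labels have no bounded description. We use the exponential mechanism to select only the features and a *one-bit hash* of each label. We show that the data then determine most of these labels, even after many examples are changed.

To release the labels, we minimize over mixtures of label vectors a cost plus the squared norm of the marginals. The sensitivity of the minimizer depends on neither the alphabet nor the number of labels released. A halving schedule turns this step into a short menu of labels that serves all of $\mathcal H$ at once. Running the menu algorithm on dyadic blocks of a stream gives our online result (Theorem 4).

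### 1.2 Related Work

Jung et al. (2020) and Bun et al. (2021) bound private multiclass sample complexity in terms of the Littlestone dimension and $|\mathcal Y|$. The latter reduce to binary learning at a cost polylogarithmic in $|\mathcal Y|$, so the nearly linear binary learner of Moran and Yan (2026) can be plugged in.

Fioravanti et al. (2024) asked whether finite Littlestone dimension suffices for infinite $\mathcal Y$. A recent preprint (arXiv:2612.36889) answers no, already at dimension two. The use of random graphs for such a separation is due to that work, and Theorem 1 should be read as a quantitative form of it. Stemmer and Tsfadia (2026) prove related lower bounds for binary classes of constant VC dimension.

Our upper bound builds on several known ideas:

- Menus come from Brukhim et al. (2022). Cohen et al. (2025) identified the menu property needed for agnostic learning.
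- Scoring by distance to a good dataset comes from the inverse sensitivity mechanism (Asi and Duchi, 2020) and from robustness-to-privacy reductions (Asi, Ullman and Zakynthinou, 2023; Hopkins et al., 2023). Their cost grows with the volume of the output space, which is infinite here.
- We combine stability from strong convexity (Chaudhuri et al., 2011) with noisy thresholding (Korolova et al., 2009).

**Summary of contributions.** We give (i) a private Occam bound with no dependence on the label set; (ii) a lower bound matching it in $d$, $\log|\mathcal X|$, $\alpha$ and $\epsilon$; and (iii) private online learners for unbounded label sets. The algorithms are not computationally efficient, and we have not optimized the logarithmic factors.

## 2 Problem Setup and Preliminaries

The sets $\mathcal X,\mathcal Y$ are countable. We assume $|\mathcal X|\ge2$, $d\ge1$, $\epsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$. A function is identified with its graph in $\mathcal X\times\mathcal Y$.

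A *dataset* is a finite multiset of examples. For $M\subseteq\mathcal X\times\mathcal Y$, we write $S\cap M$ and $S\setminus M$ for the examples of $S$ inside and outside $M$. Let $\Delta(S,S')$ be the number of insertions and deletions needed to turn $S$ into $S'$. Two datasets are *neighbors* if $\Delta(S,S')\le2$, which includes replacing one example. We write $\mathrm{Ham}$ for Hamming distance.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-*private* if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$.

We use basic composition, group privacy and the following facts (Dwork and Roth, 2014; Balle et al., 2018).

- *Exponential mechanism.* Given a finite set $\Pi$ and scores that are 1-Lipschitz in $\Delta$, an $(\epsilon,0)$-private algorithm finds an element whose score is within $(4/\epsilon)\ln(|\Pi|/\zeta)$ of the best, with probability at least $1-\zeta$.
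- *Gaussian mechanism.* For $\epsilon<1$, adding $N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $\eta$ is $(\epsilon,\zeta)$-private if $\sigma>\eta\sqrt{2\ln(1.25/\zeta)}/\epsilon$.
- *Subsampling.* Running a $(1,\delta)$-private algorithm on a uniformly random fraction $p\le\epsilon/2$ of a fixed-size sample is $(\epsilon,\delta)$-private.

### 2.1 Problem Formulation

For a distribution $D$ on $\mathcal X\times\mathcal Y$, let $\mathrm{err}(g)=1-D(g)$. An *agnostic $(\alpha,\beta)$-learner* takes a fixed number of i.i.d. examples from any $D$. With probability at least $1-\beta$ it returns $g$ with $\mathrm{err}(g)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+\alpha$. A *realizable* learner must do so only when some $h\in\mathcal H$ has zero error.

A *pseudo-cube* is a finite nonempty subset of $\mathcal Y^j$ in which, for every member and every coordinate, another member differs from it in exactly that coordinate. The *DS dimension* is the largest $j$ such that the restriction of $\mathcal H$ to some $j$ points contains a pseudo-cube. A dataset is *realizable* if some $h\in\mathcal H$ contains all of its examples.

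**Lemma 1 (Pabbaraju, 2026; David et al., 2016).** *For every $n$ there are $r=O(d\log 2n)$ and a map $\rho$, from sequences of at most $r$ examples to functions, with the following property. Every realizable dataset with at most $n$ distinct examples is labeled correctly by $\rho$ applied to some sequence of its own examples.*

Indeed, Pabbaraju's deterministic learner has expected error at most $1/3$ from $O(d)$ examples. By the minimax theorem and sampling, a majority vote of $O(\log2n)$ of its runs is correct on the whole dataset.

Let $\mathcal F(A)$ be the set of outputs of $\rho$ on sequences from $A$. It is monotone in $A$, and $1\le|\mathcal F(A)|\le(|A|+1)^r$.

## 3 An $\Omega(d\log|\mathcal X|)$ Lower Bound

Let $q$ be a large constant, $K\ge4$ and $N=q^{10K}$. Choose shifts $\tau_{uu'}=-\tau_{u'u}\in\mathbb Z_q$ for distinct $u,u'\in[N]$. Define a graph on $W=[N]\times\mathbb Z_q$ by
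$$(u,a)\sim(u',a')\iff u\ne u'\text{ and }a'-a=\tau_{uu'}.$$
For each $K$-clique $Z$, let $h_Z(u)=a$ if $(u,a)\in Z$. At every other $u$, let $h_Z(u)$ be a label used only by $Z$.

The class $\mathcal H_0=\{h_Z\}$ has DS dimension at most one. Consider a pseudo-cube on two points $u,u'$. If a member uses the special label of $Z$ in one coordinate, that coordinate determines the hypothesis, so the member has no neighbor in the other coordinate. Hence all members satisfy $a'-a=\tau_{uu'}$. But no two such pairs differ in exactly one coordinate.

Call a function $g$ on $[N]$ *good* for a clique if it contains at least $K/2$ of its vertices. The *uniform scan* starts from an ordered $K$-clique and visits coordinates $1,\dots,K$ twice. Each visit replaces that coordinate by a uniformly random common neighbor of the other $K-1$ vertices.

**Lemma 2.** *The shifts can be chosen so that $K$-cliques exist and, for every $g$ and every starting clique, $g$ is good for the final clique of the uniform scan with probability at most $(16e^2/\sqrt q)^K$.*

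The proof is a counting argument in a pseudorandom graph, given in Appendix A.

*Proof of Theorem 1.* Take the largest $K$ with $dq^{10K}+1\le|\mathcal X|$. For large $C$ we have $K\ge4$ and $K=\Theta(\log(|\mathcal X|/d))$. Let $\mathcal H$ be the product of $d$ copies of $\mathcal H_0$ on disjoint copies of $[N]$, with label $0$ on all other points. Projections of pseudo-cubes are pseudo-cubes, so $\mathcal H$ has DS dimension at most $d$.

Draw an independent uniform ordered clique in each copy. Let $D$ put mass $4\alpha/(dK)$ on each of these $dK$ vertices and the remaining mass on a fixed example outside the copies. Suppose the learner uses $n\le dK/(4\alpha\epsilon)$ examples.

Fix a copy. Condition on the other cliques and on which of the $dK+1$ slots each example comes from. Let $n_i$ count the examples from slot $i$ of this copy. Let $P_z$ be the law of the output, restricted to this copy, when its clique is $z$. Let $\bar P_{z,i}$ be the average of $P_{z'}$ over the cliques $z'$ that agree with $z$ outside coordinate $i$. Group privacy gives
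$$P_z(E)\le e^{\epsilon n_i}\bar P_{z,i}(E)+\delta_i,\qquad\delta_i=n_ie^{\epsilon n_i}\delta .$$
Applying this to the event below and rearranging,
$$P_z\big\{g:\ P_z(g)>2e^{\epsilon n_i}\bar P_{z,i}(g)\big\}\le2\delta_i.\tag{1}$$

Draw $z^0$ uniformly and $g\sim P_{z^0}$. Visit the coordinates twice, each time resampling the coordinate from its conditional law given $g$ and the other coordinates. Every resulting pair $(z^t,g)$ has the same law as $(z^0,g)$.

The probability of a step to $z^t$ at coordinate $i$ equals that of the uniform scan times $P_{z^t}(g)/\bar P_{z^t,i}(g)$. By (1), this ratio exceeds $2e^{\epsilon n_i}$ with probability at most $2\delta_i$. On paths where this never happens, we compare with the uniform scan and apply Lemma 2:
$$\Pr[g\text{ good for }z^0]=\Pr[g\text{ good for }z^{2K}]\le4\sum_i\delta_i+4^Ke^{2\epsilon\sum_in_i}\Big(\frac{16e^2}{\sqrt q}\Big)^K.$$

Now remove the conditioning. Each $n_i$ is binomial with mean at most $1/\epsilon$. Hence $\sum_in_i\le10K/\epsilon$ with probability at least $0.9$, and $\mathbb E\delta_i\le(\delta/\epsilon)\mathbb Ee^{2\epsilon n_i}\le e^7\delta/\epsilon$. The output is therefore good on this copy with probability at most
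$$0.1+4e^7K\delta/\epsilon+(64e^{22}/\sqrt q)^K\le1/4,$$
for large $q$ and small $c$. By Markov's inequality, with probability at least $1/2$ it fails to be good on at least half of the copies. Its error then exceeds $4\alpha\cdot\frac12\cdot\frac12=\alpha$. ∎

## 4 Private Menus via Regularized Mixtures

### 4.1 Releasing a word over an unbounded alphabet

The following lemma releases a key from a finite set together with a word in $\mathcal Y^m$. It requires that the key and the data determine the word approximately and robustly.

Fix a finite set $\Pi$, an integer $m\ge1$ and $\epsilon_0,\zeta\in(0,1/3]$. Put
$$\lambda=\frac{3072\ln^2(2m/\zeta)}{\epsilon_0^2},\qquad s_0=\frac4{\epsilon_0}\ln\frac{|\Pi|}\zeta,\qquad s=16(s_0+\lambda m+1).\tag{2}$$

**Lemma 3.** *Let $\mathcal C$ be a set of triples $(\pi,z,B)$, with $\pi\in\Pi$, $z\in\mathcal Y^m$ and $B$ a dataset, such that*
$$(\pi,z,B),(\pi,z',B')\in\mathcal C\ \text{ and }\ \Delta(B,B')\le2s\quad\Longrightarrow\quad\mathrm{Ham}(z,z')\le\kappa.\tag{3}$$
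*There is a $(2\epsilon_0,2\zeta)$-private algorithm that outputs $\pi\in\Pi$ and $\hat z\in(\mathcal Y\cup\{\bot\})^m$. If its input $S$ occurs in a triple of $\mathcal C$, then with probability at least $1-2\zeta$ there is $(\pi,z,B)\in\mathcal C$ with $\Delta(S,B)\le s$ and $\mathrm{Ham}(z,\hat z)\le16\kappa$.*

*Proof.* Let $\ell(\pi,z,S)$ be the minimum of $s+1$ and of all $\Delta(S,B)$ with $(\pi,z,B)\in\mathcal C$. It is 1-Lipschitz in $S$. For a finitely supported distribution $\nu$ on $\mathcal Y^m$, let $w_\nu(i,y)=\Pr_{z\sim\nu}[z_i=y]$. The algorithm has three steps.

1. Select $\pi$ by the $\epsilon_0$-exponential mechanism with score $-\min_z\ell(\pi,z,S)$.
2. Choose $\nu_S$ within $1$ of the infimum of
$$\Phi_S(\nu)=\mathbb E_{z\sim\nu}\,\ell(\pi,z,S)+\lambda\|w_\nu\|_2^2,$$
say the first such distribution with rational weights in a fixed enumeration. Write $w=w_{\nu_S}$ and $p_i=\max_yw(i,y)$, and let $y_i$ be the first maximizer.
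3. Draw $\xi\sim N(0,\sigma^2I_m)$ with $\sigma^{-2}=128\ln(2m/\zeta)$. Set $\hat z_i=y_i$ if $p_i+\xi_i\ge3/4$, and $\hat z_i=\bot$ otherwise.

The event $\mathcal E=\{\|\xi\|_\infty<1/8\}$ has probability at least $1-\zeta$.

*Privacy.* Fix $\pi$ and neighbors $S,S'$, and use primes for quantities computed from $S'$. Since $|\Phi_S-\Phi_{S'}|\le2$, we have $\Phi_S(\nu_{S'})\le\inf\Phi_S+5$. The parallelogram identity gives
$$\inf\Phi_S\le\Phi_S\Big(\frac{\nu_S+\nu_{S'}}2\Big)\le\inf\Phi_S+3-\frac\lambda4\|w-w'\|_2^2 .$$
Thus $\|p-p'\|_2\le\|w-w'\|_2\le\sqrt{12/\lambda}<1/8$. By the choice of $\lambda$, releasing $p+\xi$ is $(\epsilon_0,\zeta)$-private.

On $\mathcal E$, every released coordinate has $w(i,y_i)>5/8$. Then $w'(i,y_i)>1/2$, so $y_i=y_i'$. Hence, on $\mathcal E$, the output on $S$ is obtained from $p+\xi$ by the same post-processing that is used for $S'$. Steps 2 and 3 are therefore $(\epsilon_0,2\zeta)$-private, and composition with step 1 proves the claim.

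*Accuracy.* With probability at least $1-\zeta$, step 1 returns $\pi$ for which some $(\pi,z,B)\in\mathcal C$ has $\Delta(S,B)\le s_0$. Comparing $\nu_S$ with the point mass at $z$ gives $\mathbb E_{\nu_S}\ell\le s_0+\lambda m+1=s/16$. So $\nu_S(\ell>s)\le1/16$.

By (3), every $z'$ with $\ell(\pi,z',S)\le s$ is within distance $\kappa$ of $z$. Hence
$$\sum_i\Pr_{z'\sim\nu_S}[\ell(\pi,z',S)\le s,\ z'_i\ne z_i]\le\kappa .$$
At most $16\kappa$ terms exceed $1/16$. Every other coordinate has $w(i,z_i)\ge7/8$, and so $\hat z_i=z_i$ on $\mathcal E$. ∎

### 4.2 Our scheme

Fix a finite public set $U\subseteq\mathcal X$ and a bound $n$ on the input size. All datasets in this section have their features in $U$. Let $\Lambda_k(S)$ be the largest size of a sub-multiset of $S$ that splits into $k$ realizable parts. It is monotone and 1-Lipschitz in $S$.

We want a small set $L\subseteq U\times\mathcal Y$, called a *menu*, such that $\Lambda_1(S\setminus L)$ is small. Such a menu contains nearly all correct predictions of *every* hypothesis on $S$.

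**The covering step.** For $1\le k\le n$ and $\gamma\in(0,1/200]$, put
$$m=\big\lceil\gamma^{-2}\big(kr\ln(n+1)+\ln(2/\zeta)\big)\big\rceil,\qquad\Pi=(U\times[k]\times\{0,1\})^m,$$
and let $s=s(k)$ be given by (2).

**Lemma 4.** *For every $a\ge2s/\gamma$ there is a $(3\epsilon_0,2\zeta)$-private algorithm that outputs a union $M$ of $k$ functions. If $|S|\le n$ and $\Lambda_k(S)\ge a$, then $\Lambda_k(S\cap M)\ge(1-194\gamma)a$ with probability at least $1-4\zeta$.*

*Proof.* Draw independent uniform bits $\chi(i,y)$ for $i\in[m]$ and $y\in\mathcal Y$. Given a key $\pi=(x_i,j_i,b_i)_{i\le m}$, a tuple $\mathbf g=(g_1,\dots,g_k)$ of functions defines the word $c(\mathbf g)=(g_{j_i}(x_i))_{i\le m}$. Say that $\mathbf g$ *passes* if $\chi(i,c(\mathbf g)_i)\ne b_i$ for at most $2\gamma m$ indices. Write $\cup\mathbf g=g_1\cup\dots\cup g_k$.

Let $\mathcal C$ consist of the triples $(\pi,z,B)$ that satisfy three conditions.

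- **(C1)** Every passing $\mathbf g\in\mathcal F(B)^k$ has $\mathrm{Ham}(c(\mathbf g),z)\le6\gamma m$.
- **(C2)** If $B^-$ is obtained from $B$ by at most $2s$ deletions, then $\mathcal F(B^-)^k$ contains a passing tuple.
- **(C3)** If $I\subseteq[m]$ omits at most $192\gamma m$ indices, then some $\mathbf g\in\mathcal F(\{(x_i,z_i):i\in I\})^k$ has $\Lambda_k(B\cap\cup\mathbf g)\ge(1-193\gamma)a$.

*Condition (3) holds with $\kappa=12\gamma m$.* Take two triples with the same key and $\Delta(B,B')\le2s$. By (C2), the common part of $B$ and $B'$ yields a passing tuple. It lies in both $\mathcal F(B)^k$ and $\mathcal F(B')^k$. By (C1), its word is within $6\gamma m$ of both $z$ and $z'$.

*The input occurs in a triple.* Take $A\subseteq S$ with $|A|\ge a$, split into realizable parts $A_1,\dots,A_k$. Let $e(\mathbf g)$ be the fraction of $A$ that is mislabeled when $g_j$ is used on $A_j$.

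Sample $m$ examples $(x_i,z_i)$ independently and uniformly from $A$, and let $j_i$ be the part of the $i$th. We have $2(n+1)^{kr}e^{-2\gamma^2m}\le\zeta<1$. By Hoeffding's inequality and a union bound, some outcome satisfies
$$\big|\mathrm{Ham}(c(\mathbf g),z)/m-e(\mathbf g)\big|\le\gamma\quad\text{for all }\mathbf g\in\mathcal F(S)^k.\tag{4}$$
Fix this outcome, which does not depend on $\chi$, and set $b_i=\chi(i,z_i)$. We check the three conditions for $B=S$.

For (C1), suppose $\mathrm{Ham}(c(\mathbf g),z)=u>6\gamma m$. The number of hash mismatches is $\mathrm{Bin}(u,1/2)$ with $u\le m$, so $\mathbf g$ passes with probability at most $e^{-2\gamma^2m}$. By a union bound, (C1) fails with probability at most $\zeta$.

For (C2), apply Lemma 1 to what remains of each $A_j$. The resulting tuple has $e(\mathbf g)\le2s/a\le\gamma$. By (4), its word differs from $z$ in at most $2\gamma m$ places, so it passes.

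For (C3), apply Lemma 1 to $\{(x_i,z_i):i\in I,\ j_i=j\}\subseteq A_j$ for each $j$. The resulting tuple also lies in $\mathcal F(S)^k$, and its word agrees with $z$ on $I$. By (4), $e(\mathbf g)\le193\gamma$. The correctly labeled part of $A$ then witnesses (C3).

*The algorithm.* Run Lemma 3 to obtain $\pi=(x_i,j_i,b_i)_{i\le m}$ and $\hat z$. Let $R=\{(x_i,\hat z_i):\hat z_i\ne\bot\}$. Select $\mathbf g\in\mathcal F(R)^k$ by the $\epsilon_0$-exponential mechanism with score $\Lambda_k(S\cap\cup\mathbf g)$, and output $M=\cup\mathbf g$. Privacy holds for each fixed $\chi$ by composition.

Except with probability $3\zeta$, there is $(\pi,z,B)\in\mathcal C$ with $\Delta(S,B)\le s$ and $\mathrm{Ham}(z,\hat z)\le192\gamma m$. Apply (C3) with $I=\{i:\hat z_i=z_i\}$. It shows that the best score is at least $(1-193\gamma)a-s$.

Since $kr\le m$, the selection loses at most $(4/\epsilon_0)\ln((m+1)^{kr}/\zeta)\le\lambda m\le s$, except with probability $\zeta$. The bound $2s\le\gamma a$ finishes the proof. ∎

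**The menu algorithm.** Adding one function at a time could take polynomially many private rounds. We add them in batches of halving size, which takes logarithmically many.

> **Algorithm 1: Private Menu**
>
> 1. Set $J=\lceil\log_2(n+1)\rceil$, $\gamma=1/(200J)$, $\epsilon_0=\epsilon/(3J)$ and $\zeta=\delta/(4J)$.
> 2. Set $\theta_0=\max_{k\le n}2s(k)/(\gamma k)$, $\theta_i=(1+1/J)^i\theta_0$, $k_i=2^{J-i}$ and $L_0=\emptyset$.
> 3. For $i=1,\dots,J$, run Lemma 4 on $S\setminus L_{i-1}$ with $k=k_i$ and $a=k_i\theta_i$. Add its output to $L_{i-1}$ to form $L_i$.
> 4. Return $L=L_J\cap(U\times\mathcal Y)$.

**Theorem 3.** *Algorithm 1 is $(\epsilon,\delta)$-private, and $|L|\le2n|U|$. If $|S|\le n$, then with probability at least $1-\delta$,*
$$\Lambda_1(S\setminus L)\le\theta:=e\theta_0=O\Big(d\Big(\frac{\log2|U|}\epsilon+\frac1{\epsilon^2}\Big)\log^9\frac{2nd}\delta\Big).$$

*Proof.* Removing a fixed set from two neighbors leaves neighbors, so privacy follows by composition. The size bound holds because $\sum_{i\ge1}k_i=2^J-1\le2n$.

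All calls to Lemma 4 meet their guarantee except with probability $4J\zeta=\delta$. On this event, we show by induction that $S_i=S\setminus L_i$ satisfies $\Lambda_{k_i}(S_i)<k_i\theta_i$. This holds for $i=0$ because $k_0\theta_0>n$.

For $i\ge1$, write $k=k_i$. If $\Lambda_k(S_{i-1})<k\theta_i$, monotonicity gives the claim. Otherwise Lemma 4 applies to the output $M$. Since $S_{i-1}\cap M$ and $S_i$ partition $S_{i-1}$,
$$\Lambda_k(S_i)\le\Lambda_{2k}(S_{i-1})-\Lambda_k(S_{i-1}\cap M)<2k\theta_{i-1}-(1-1/J)k\theta_i\le k\theta_i .$$
The last inequality uses $(2-1/J)(1+1/J)\ge2$. Taking $i=J$ gives $\Lambda_1(S\setminus L)<e\theta_0$.

To estimate $\theta_0$, put $\Gamma=\log(2nd/\delta)$. Then $1/\gamma=O(\Gamma)$, $m/k=O(d\Gamma^4)$ and $s/m=O(\Gamma^2\log(2|U|)/\epsilon+\Gamma^4/\epsilon^2)$. Multiplying these gives the stated bound. ∎

## 5 PAC Learning via Menus

Once a menu is public, the exponential mechanism can search the finite class reconstructed from it.

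*Proof of Theorem 2.* We may assume $\delta\le\alpha/200$. Fix $h^*\in\mathcal H$ with error within $\alpha/8$ of the infimum, and with zero error in the realizable case.

**Learning a menu.** Run Algorithm 1 with $U=\mathcal X$ and privacy $(1,\delta)$ on a sample $S$ of size $n_1=\tilde O(d\log|\mathcal X|/\alpha)$, chosen so that $\theta/n_1\le\alpha/200$. Exchange a uniformly chosen example of $S$ with a fresh one. Privacy and Theorem 3 give
$$\mathbb E\,D(h^*\setminus L)\le e\,\mathbb E\frac{|(S\cap h^*)\setminus L|}{n_1}+\delta\le e\Big(\frac\theta{n_1}+\delta\Big)+\delta\le\frac\alpha{16}.$$
So $D(h^*\setminus L)\le\alpha/8$ with probability at least $1/2$.

Repeat this on $t=\lceil\log_2(2/\beta)\rceil$ disjoint samples, and let $L$ now denote the union of the menus. Then $D(h^*\setminus L)\le\alpha/8$ with probability at least $1-\beta/2$. Drawing these $tn_1$ examples at random from $\lceil2tn_1/\epsilon\rceil$ examples makes the stage $(\epsilon,\delta)$-private.

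**Selecting a classifier.** Take a fresh sample $S'$ of size $n_2$. Let $\mathcal G=\mathcal F(L)$, using Lemma 1 for size $n_2$. Since $|L|\le2tn_1|\mathcal X|$,
$$\ln|\mathcal G|=O\big(d\log(2n_2)\log(2tn_1|\mathcal X|)\big).$$
Select $g\in\mathcal G$ by the $\epsilon$-exponential mechanism with score $|S'\cap g|$. The two stages use disjoint examples, so the learner is $(\epsilon,\delta)$-private.

By Lemma 1, some member of $\mathcal G$ is correct on $S'\cap h^*\cap L$. Its empirical error is at most the empirical mass of the complement of $h^*\cap L$. The true mass of that complement is at most $\mathrm{err}(h^*)+\alpha/8$.

Both $L$ and $\mathcal G$ are independent of $S'$. Apply Hoeffding's inequality to this complement and to every member of $\mathcal G$, and add the loss of the exponential mechanism. This gives excess error at most $\alpha$, with further failure probability at most $\beta/2$, for
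$$n_2=O\Big(\ln\frac{|\mathcal G|}\beta\cdot\Big(\frac1{\alpha\epsilon}+\frac1{\alpha^2}\Big)\Big).$$
In the realizable case, multiplicative Chernoff bounds replace $1/\alpha^2$ by $1/\alpha$. Solving for $n_2$ completes the proof. ∎

## 6 Bounding Online Regret

Theorem 3 makes no distributional assumption, so it also applies to streams. An adversary fixes $(x_t,y_t)_{t\le T}$ in advance. In round $t$ the learner publishes $g_t$ and then receives $(x_t,y_t)$. Its regret is
$$\mathbb E\sum_t\mathbf 1[g_t(x_t)\ne y_t]-\min_{h\in\mathcal H}\sum_t\mathbf 1[h(x_t)\ne y_t].$$
The learner is *fully private* if $(g_t)_{t\le T}$ is $(\epsilon,\delta)$-private under a change of one example. It has *private labels* if this holds under a change of one label.

The Littlestone dimension $d_L$ is the largest depth of a complete binary tree with the following properties: each internal node carries a feature, its two outgoing edges carry distinct labels, and every root-to-leaf path is realizable. A pseudo-cube yields such a tree, so $d\le d_L$.

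For a nonempty $V\subseteq\mathcal H$ and a point $x$, at most one label $y$ has the property that $\{h\in V:h(x)=y\}$ has the same Littlestone dimension as $V$. Let $\mathrm{SOA}_V(x)$ be that label. If there is none, or $V$ is empty, let it be a default label.

We use the following result of Asi, Feldman, Koren and Talwar (2023). For $N$ experts and losses in $[0,1]$ fixed in advance, there is an algorithm that is $(\epsilon,\delta)$-private under a change of one loss vector and has expected regret
$$O\big(\sqrt{T\log N}+T^{1/3}\log N\log(T/\delta)/\epsilon\big).\tag{5}$$

**Theorem 4.** *Put $b=1$ for private labels on a countable domain, and $b=\log|\mathcal X|$ for full privacy on a finite domain. For every countable $\mathcal Y$ there is an $(\epsilon,\delta)$-private learner with regret*
$$\tilde O\Big(\sqrt{b\,d_LT}+\frac{b\,d_LT^{1/3}}\epsilon+\frac{b\,d_Ld}{\epsilon^2}\Big).$$

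Without privacy, the optimal regret for $T\ge d_L$ is $\tilde\Theta(\sqrt{d_LT})$ (Daniely et al., 2015; Hanneke et al., 2023). With private labels, the leading term is therefore optimal up to logarithms, and finite Littlestone dimension characterizes online learnability.

*Proof.* Let $\ell_T=\lfloor\log_2T\rfloor+1$. Whenever a dyadic block of rounds ends, run Algorithm 1 on it with privacy $(\epsilon/(2\ell_T),\delta/(2T^2))$. Take $U$ to be the set of features of the block for private labels, and $U=\mathcal X$ for full privacy. Each round lies in at most $\ell_T$ blocks, so the sequence of menus is $(\epsilon/2,\delta/2)$-private.

Let $R_t$ be the union of the menus computed before round $t$, listed in a fixed order. Its size is at most $Q=2T\ell_Tu$, where $u=T$ or $u=|\mathcal X|$ respectively. Let $\theta$ bound the guarantee of Theorem 3 over all blocks.

We adapt the experts of Ben-David et al. (2009). An expert is a sequence of at most $d_L$ pairs $(t,i)\in[T]\times[Q]$. It starts with $V=\mathcal H$. Before round $t$, for each of its pairs $(t,i)$, it restricts $V$ to agree with the $i$th element of $R_t$, if that element exists. It then predicts with $\mathrm{SOA}_V$.

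There are $N\le(TQ+1)^{d_L}$ experts, so $\log N=\tilde O(b\,d_L)$. Run the algorithm behind (5) on them with privacy $(\epsilon/2,\delta/2)$. Given the menus, the losses are fixed and each example affects one loss vector. So (5) applies, and the whole learner is private by composition.

It remains to exhibit a good expert. There are at most $2T$ blocks, so all menus succeed except with probability $1/T$. Failure adds at most $1$ to the regret.

Fix an optimal $h^*$. Consider the expert that, before round $t$, keeps restricting $V$ by a pair $(x,y)\in R_t$ with $h^*(x)=y\ne\mathrm{SOA}_V(x)$ until none is left. Each restriction keeps $h^*\in V$ and lowers the dimension of $V$. There are thus at most $d_L$ restrictions, and at most $d_L+1$ periods in which $V$ is constant.

Let $t$ be the last round of a period. If $h^*$ is right and this expert is wrong in an earlier round of the period, the example of that round lies outside $R_t$. The rounds before $t$ split into at most $\ell_T$ dyadic blocks, so there are at most $\ell_T\theta$ such rounds. The expert therefore makes at most $(d_L+1)(\ell_T\theta+1)=\tilde O(b\,d_Ld/\epsilon^2)$ more mistakes than $h^*$. ∎

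**Remark 1.** Theorems 1 and 2 match, up to the factors hidden in $\tilde O$, for realizable learning and for agnostic learning with $\epsilon\le\alpha$. We do not know whether the agnostic $1/\alpha^2$ term needs the factor $\log|\mathcal X|$. We also leave open whether $d_Ld$ in Theorem 4 can be reduced to $d_L$.

## References

- Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.
- Asi, H., Feldman, V., Koren, T. and Talwar, K. (2023). Private online prediction from experts: separations and faster rates. *COLT*.
- Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.
- Balle, B., Barthe, G. and Gaboardi, M. (2018). Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.
- Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
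- Brukhim, N., Carmon, D., Dinur, I., Moran, S. and Yehudayoff, A. (2022). A characterization of multiclass learnability. *FOCS*.
- Bun, M., Gaboardi, M. and Sivakumar, S. (2021). Multiclass versus binary differentially private PAC learning. *NeurIPS*.
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*.
- Cohen, A., Erez, L., Hanneke, S., Koren, T., Mansour, Y., Moran, S. and Zhang, Q. (2025). Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659.
- Daniely, A., Sabato, S., Ben-David, S. and Shalev-Shwartz, S. (2015). Multiclass learnability and the ERM principle. *JMLR*.
- Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.
- David, O., Moran, S. and Yehudayoff, A. (2016). Supervised learning through the lens of compression. *NeurIPS*.
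- Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*.
- Fioravanti, S., Hanneke, S., Moran, S., Schefler, H. and Tsubari, I. (2024). Ramsey theorems for trees and a general 'private learning implies online learning' theorem. arXiv:2407.07765.
- Hanneke, S., Moran, S., Raman, V., Subedi, U. and Tewari, A. (2023). Multiclass online learning and uniform convergence. *COLT*.
- Hopkins, S., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.
- Jung, Y. H., Kim, B. and Tewari, A. (2020). On the equivalence between online and private learnability beyond binary classification. *NeurIPS*.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM J. Comput.*
- Korolova, A., Kenthapadi, K., Mishra, N. and Ntoulas, A. (2009). Releasing search queries and clicks privately. *WWW*.
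- Moran, S. and Yan, C. (2026). Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- Pabbaraju, C. (2026). The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
- *Separating online and private learnability using random graphs* (2026). arXiv:2612.36889.
- Stemmer, U. and Tsfadia, E. (2026). Refuting the log-star conjecture for private learning. arXiv:2611.39890.

## A Proof of Lemma 2

Choose the shifts $\tau_{uu'}$, $u<u'$, independently and uniformly. We first show that two properties hold together with positive probability.

**(G1)** *Any $j\le2K$ vertices with distinct first coordinates have between $\frac12q^{-j}|W|$ and $2q^{-j}|W|$ common neighbors.*

For $j\ge1$ the number of common neighbors is $\mathrm{Bin}(N-j,q^{1-j})$. By Chernoff's bound, it leaves the stated range with probability $\exp(-\Omega(q^{8K}))$. There are only $\exp(O(K^2\log q))$ sets to consider.

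Property (G1) implies that $K$-cliques exist. Also, two distinct vertices with the same first coordinate have no common neighbor. So the common neighborhood of any list of at most $2K$ vertices is either empty or has density at least $q^{-2K}/2$.

**(G2)** *For all $\phi,\psi:W\to[0,1]$ and independent uniform $v,v'\in W$,*
$$\mathbb E\big[\phi(v)\psi(v')\mathbf 1_{v\sim v'}\big]\le q^{-1}\,\mathbb E\phi\,\mathbb E\psi+2|W|^{-1/2}.$$

By bilinearity it suffices to treat indicators of sets $A,A'$. The number of adjacent pairs in $A\times A'$ has mean at most $|A||A'|/q$. It is a sum of $\binom N2$ independent variables in $[0,2q]$. By Hoeffding's inequality, it exceeds its mean by $2|W|^{3/2}$ with probability at most $e^{-4|W|}$. There are $4^{|W|}$ pairs of sets.

Fix shifts with both properties. Write $v_{1-K},\dots,v_0$ for the starting clique and $v_1,\dots,v_{2K}$ for the vertices inserted by the scan. Then $v_t$ is a uniform common neighbor of $v_{t-K+1},\dots,v_{t-1}$. By (G1), each candidate has probability at most $2q^{K-1}/|W|$.

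Set $\omega(v)=1$ if $v\in g$ and $\omega(v)=1/q$ otherwise. Since $g$ contains at most $|W|/q$ vertices, $\omega$ has uniform mean at most $2/q$. We have
$$\mathbb E_{\rm scan}\prod_{t>K}\omega(v_t)\le4^K\,\mathbb E\Big[\prod_{t>K}\omega(v_t)\prod_{t=1}^{2K}\ \prod_{t-K<t'<t}q\mathbf 1_{v_{t'}\sim v_t}\Big],\tag{6}$$
where on the right $v_1,\dots,v_{2K}$ are independent and uniform on $W$.

We delete the factors $q\mathbf 1_{v_{t'}\sim v_t}$ with $t'\ge1$ one at a time. To delete one, fix all variables except $v_{t'}$ and $v_t$. Up to a nonnegative constant, the other factors form a product $\phi(v_{t'})\psi(v_t)$. Each of $\phi,\psi$ is the indicator of a common neighborhood of at most $2K$ vertices, possibly multiplied by $\omega$. So each is identically zero or has mean at least $q^{-2K-1}/2$. In either case, (G2) gives
$$\mathbb E\big[\phi\,\psi\,q\mathbf 1_{v_{t'}\sim v_t}\big]\le(1+8q^{3-K})\,\mathbb E\phi\,\mathbb E\psi\le(1+1/K)\,\mathbb E\phi\,\mathbb E\psi .$$
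There are at most $2K^2$ deletions, which together cost a factor of at most $e^{2K}$.

The remaining expectation factorizes over $t$. Each $t\le K$ involves only adjacencies to the starting clique, and contributes at most $2$ by (G1). Each $t>K$ contributes $\mathbb E\omega\le2/q$. Hence (6) is at most $(16e^2/q)^K$.

If $g$ is good for the final clique, then $\prod_{t>K}\omega(v_t)\ge q^{-K/2}$. Markov's inequality completes the proof. ∎
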